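# HOW MANY VALUES OF THE EMPIRICAL PROCESS DETERMINE ITS LARGEST INCREMENT?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The uniform empirical process $\alpha_n$ is observed at $N_n$ points, each chosen in the light of the values of $\alpha_n$ already seen. We ask how large $N_n$ must be to recover, almost surely, the oscillation modulus at bandwidth $h_n$ with an error negligible against its own fluctuations. Under the Csörgő–Révész–Stute conditions on $h_n$, there is a sharp threshold at $2\log\log n/(h_n\log(1/h_n))$, a vanishing fraction of the number of disjoint windows. We also find the optimal exponent of the error probability when $1/(h_n\log(1/h_n))\ll N_n\ll 1/h_n$. The same almost sure threshold governs the exact computation of the scan statistic. A further application concerns kernel estimators of the uniform density, for compactly supported kernels of bounded variation.

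## 1. INTRODUCTION AND STATEMENT OF MAIN RESULTS

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, let $F_n$ be the empirical distribution function of the first $n$ of them, and put $\alpha_n(t)=n^{1/2}(F_n(t)-t)$. With $\|\cdot\|$ the sup-norm, the increment functions and the oscillation modulus are
$$\xi_n(h,t;s)=\alpha_n(t+sh)-\alpha_n(t)\quad(0\le s\le1),\qquad \omega_n(h)=\sup_{0\le t\le 1-h}\|\xi_n(h,t;\cdot)\|.$$
We write $\log_2=\log\log$ and work under the Csörgő–Révész–Stute conditions

- (H1) $0<h_n<1$, $h_n\downarrow0$ and $nh_n\uparrow\infty$,
- (H2) $nh_n/\log n\to\infty$,
- (H3) $\log(1/h_n)/\log_2n\to\infty$.

The fully observed process is described by a theorem of Deheuvels and Mason [2].

**Theorem A.** *Under (H1)–(H3), the sets $\{(2h_n\log(1/h_n))^{-1/2}\xi_n(h_n,t;\cdot):0\le t\le1-h_n\}$ converge almost surely to the Strassen set in the Hausdorff metric.*

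It contains the law $\omega_n(h_n)\sim(2h_n\log(1/h_n))^{1/2}$ of Stute [11]. Dindar [3], following Lifshits and Weber [7], considered the process observed on a prescribed set of $N_n$ points. There $\log N_n$ replaces $\log(1/h_n)$ in the norming when it is the smaller of the two.

This suggests a question. How many observed points give back the actual value of $\omega_n(h_n)$, and not merely its deterministic equivalent? One expects to need a point for each of the $1/h_n$ disjoint windows. We show that this order is necessary for prescribed points, that sequentially chosen points can do with less, and we find the exact threshold.

To cover other statistics at the same time, let $\mathcal K$ be a countable family of left-continuous functions on $\mathbb R$ such that

- (K1) each $K\in\mathcal K$ vanishes outside $(0,1]$ and has total variation at most $V<\infty$,
- (K2) $\sup_{K\in\mathcal K}\int K^2=1$,
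- (K3) for some $\kappa>0$, $|\int K_j|\to\kappa$ whenever $K_j\in\mathcal K$ and $\int K_j^2\to1$.

Necessarily $\kappa\le1$. Set
$$M_n=\sup_{K\in\mathcal K}\ \sup_{0\le t\le1-h_n}\int K\Big(\frac{u-t}{h_n}\Big)\,d\alpha_n(u).$$
The family $\{\pm\mathbf 1_{(0,s]}:s\in\mathbb Q\cap(0,1]\}$ gives $M_n=\omega_n(h_n)$ and $\kappa=1$.

A *procedure of size $N$* observes $\alpha_n$ at no more than $N$ points, each a measurable function of the values observed before. It returns a measurable function $\hat M_n$ of all these values. Each $n$ has its own procedure, which sees only $\alpha_n$. Independent randomization would change nothing below, as one can condition on it. We measure the error by
$$e_n=\big(2h_n^{-1}\log(1/h_n)\big)^{1/2}\,|\hat M_n-M_n|,$$
that is, on the scale of the random fluctuations of $M_n$. Finally, put
$$N_n^*=\frac{2\log_2n}{\kappa^2\,h_n\log(1/h_n)}.$$
Condition (H3) says precisely that $N_n^*=o(1/h_n)$.

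**Theorem 1.1.** *Assume (H1)–(H3) and (K1)–(K3).*

(i) *If $\liminf N_n/N_n^*>1$, there are procedures of size $N_n$ such that $e_n\to0$ with probability 1.*

(ii) *If $\limsup N_n/N_n^*<1$, then for all procedures of size $N_n$, with probability 1,*
$$\limsup_{n\to\infty}\,e_n/\log_2n>0.$$

**Theorem 1.2.** *Assume (H2), (H3) and (K1)–(K3), and fix $x>0$.*

(i) *Suppose that $N_nh_n\to0$ and $y_n:=\kappa^2N_nh_n\log(1/h_n)\to\infty$. The infimum $p_n$ of $\mathbb P(e_n>x)$ over all procedures of size $N_n$ satisfies*
$$-\log p_n\sim\min\big\{y_n,\ \tfrac12y_n+\log_2(1/h_n)\big\}.$$

(ii) *If the points are prescribed in advance and $N_n\le1/(20h_n)$, then $\liminf\mathbb P(e_n>x)>0$ for every choice of $\hat M_n$.*

*Remark 1.1.* The following picture guides the proofs. An extreme increment shows up in the increment over a much longer interval, of length $1/N_n$, unless the rest of that interval cancels it. Cancellation has probability about $e^{-y_n}$. If the window straddles an observation point, two intervals share the cancellation, and the probability rises to $e^{-y_n/2}$. Only a fraction of about $1/\log(1/h_n)$ of the windows straddle, which explains Theorem 1.2 (i). But the extreme window changes about $\log(1/h_n)$ times while $n$ doubles, and these two factors cancel. The almost sure threshold is therefore given by $e^{-y_n/2}=1/\log n$, whatever the bandwidth.

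*Remark 1.2.* Sequential observation is known to help in finding the maximum of a Wiener path; see Calvin, Hefter and Herzwurm [1] and Grill, Valko and Munos [4]. For Gaussian scan statistics, Sharpnack and Arias-Castro [9] reproduce the limit law with a fixed net of windows, spaced more finely than their length. Screening sums over long intervals before inspecting short ones is the idea of the burst detection algorithms of Zhu and Shasha [13] and Zhang and Shasha [12]. Successive screening also underlies distilled sensing [5]. Our procedure uses this idea, and Section 3 uses a local search in the manner of [4]. We know of no earlier threshold or error exponent for the recovery of the largest increment.

## 2. PROOFS

Sections 2.1 and 2.2 contain the tools. The upper bounds are proved in Section 2.3 and the lower bounds in Section 2.4.

### 2.1. Facts and notation

Write
$$h=h_n,\quad m=nh,\quad L=\log(1/h),\quad b=(2mL)^{1/2},\quad\delta=m/b=b/(2L).$$
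By (H2) and (H3), $\log_2n\ll L\le\log n$, $L\ll b\ll m$ and $\delta\to\infty$. With $X_n=n^{1/2}M_n$ and $\hat X_n=n^{1/2}\hat M_n$, we have $e_n=|\hat X_n-X_n|/\delta$.

All estimates are for large $n$. Positive constants $c,C$ may depend on $\mathcal K$ and on fixed parameters, but not on $n$ or on the procedure.

Let $\nu=\nu_n$ be the counting measure of $U_1,\dots,U_n$ minus $n$ times Lebesgue measure. Under $\mathbb P^*$, the sample is replaced by a Poisson process of intensity $n$. For $I=(s,t]$, put $\|\nu\|_I=\sup_{u\in I}|\nu(s,u]|$.

A *cell* is an interval $Q=(t,t+2h]\subseteq(0,1]$. Define $Y_Q(v)=b^{-1}\nu(t,t+vh]$ for $0\le v\le2$ and, for $h'\le h$,
$$Z(Q,\nu,h')=\sup\Big\{\int K\Big(\frac{u-s}{h'}\Big)\nu(du):K\in\mathcal K,\ (s,s+h']\subseteq Q\Big\}.$$
We abbreviate $Z(Q)=Z(Q,\nu_n,h)$ and $q(r)=\mathbb P^*(Z(Q)>r)$. Integration by parts gives
$$\int K\Big(\frac{u-s}{h'}\Big)\nu(du)=-\int_{[0,1]}\nu(t,s+vh']\,dK(v).\tag{2.1}$$
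Hence $Z$ is $V$-Lipschitz in $\nu$ for $\|\cdot\|_Q$.

Let $\mathcal Q$ consist of $(1-2h,1]$ and the cells with $t\in h\mathbb Z$. Then $\#\mathcal Q\le1/h$, and every window of length at most $h$ lies in a member of $\mathcal Q$. In particular, $X_n=\max_{\mathcal Q}Z(Q)$.

**Fact 1.** *Every event $A$ determined by the unordered sample satisfies $\mathbb P(A)\le3n^{1/2}\mathbb P^*(A)$. If $A$ depends only on the points in a fixed set of measure at most $1/2$, then $\mathbb P(A)\le2\mathbb P^*(A)$.*

This follows by conditioning on the total number of points; see [2]. It implies
$$\mathbb P(X_n>r)\le2q(r)/h,\qquad\mathbb P(X_n\le r)\le2\exp\{-q(r)/(5h)\},\tag{2.2}$$
the second bound by using $\lfloor1/(4h)\rfloor$ disjoint cells.

**Fact 2.** *If $n|I|\le\mu$ and $z>0$, then*
$$\mathbb P^*(\|\nu\|_I\ge z)\le2\exp\Big(-\max\Big\{\frac{z^2}{2\mu+z},\ \frac z2\log\Big(1+\frac z\mu\Big)\Big\}\Big).$$
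*The same bound holds for the largest absolute partial sum of centred independent indicators whose means add up to at most $\mu$.*

These are weakened forms of Bennett's maximal inequality; see [10]. As $\delta\ge1$, the logarithmic bound shows that
$$\mathbb E^*\exp(\theta\|\nu\|_I/\delta)\le C_\theta\quad\text{for every }\theta>0,\text{ if }n|I|\le4\delta^2.\tag{2.3}$$

Let $\mathcal S$ be the compact set of absolutely continuous $f$ on $[0,2]$ with $f(0)=0$ and $\int_0^2\dot f^2\le1$. Let $\mathcal S^\zeta$ be its $\zeta$-neighbourhood in the sup-norm.

**Fact 3.** *For each $\zeta>0$ there is $\gamma\in(0,1)$ with $\mathbb P^*(Y_Q\notin\mathcal S^\zeta)\le h^{1+\gamma}$. For each $\lambda>0$, $q(\lambda b)=h^{\lambda^2+o(1)}$.*

*Proof.* Since $b/L\to\infty$, the approximation of [6] couples $Y_Q$ with $(2L)^{-1/2}W$, where $W$ is a Wiener process, so that their distance exceeds any fixed $\varepsilon>0$ with probability smaller than every power of $h$. Schilder's theorem [8] then gives large deviation bounds with speed $L$ and rate $\int\dot f^2$; compare [3, Facts 2 and 3]. It remains to note that $Z(Q)/b$ is a Lipschitz, positively homogeneous functional of $Y_Q$, whose supremum on $\mathcal S$ is 1 by (K2). $\square$

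### 2.2. Preliminary lemmas

The first lemma says that an extreme cell has total mass close to $\pm\kappa b$.

**Lemma 2.1.** *For each $\eta\in(0,1)$ there is $\zeta\in(0,\eta\kappa)$ with the following property. Suppose that $Y_Q\in\mathcal S^\zeta$, $K\in\mathcal K$, $(s,s+h]\subseteq Q$ and $\int K((u-s)/h)\,\nu(du)>(1-\zeta)b$. Then, for some sign $\sigma$, both $\sigma\int K$ and $\sigma Y_Q(2)$ lie in $((1-\eta)\kappa,(1+\eta)\kappa)$.*

*Proof.* Take $f\in\mathcal S$ with $\|Y_Q-f\|<\zeta$, and put $K_s(v)=K(v-(s-t)/h)$. By (2.1), $\int K_s\dot f>1-(1+V)\zeta$. Both functions have $L^2$-norm at most 1. Hence $\|K\|_2>1-(1+V)\zeta$ and $\|\dot f-K_s\|_2^2\le2(1+V)\zeta$. For small $\zeta$, the first inequality and (K3) make $|\int K|$ close to $\kappa$. The second makes $f(2)$ close to $\int K$. $\square$

The next lemma replaces exact tail asymptotics, which we shall not need.

**Lemma 2.2.** *There is $B=B(\mathcal K)>1$ such that, whenever $r=r_n\sim b$,*
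$$q(r+12\delta)\le\tfrac12q(r),\qquad q(r-x\delta)\le B^{x+1}q(r)\quad\text{for all }x\ge0.$$

*Proof.* Take $\zeta$ from Lemma 2.1 with $\eta=1/4$, then $\gamma$ from Fact 3, then $\zeta_0\in(0,\zeta)$ with $(1+\zeta_0)^2<1+\gamma$. The following estimates are uniform in $|r/b-1|\le\zeta_0$.

By Fact 3, $\mathbb P^*(Y_Q\notin\mathcal S^\zeta)=o(q(r))$. So, for one sign $\sigma$, the following event has $\mathbb P^*$-probability at least $q(r)/3$: we have $Y_Q\in\mathcal S^\zeta$, some pair $(K,s)$ has integral exceeding $r$, and both $\sigma\int K$ and $\sigma Y_Q(2)$ lie in $(3\kappa/4,5\kappa/4)$.

Let $z\in\{2,-6\}$ and $\varepsilon=\sigma z/(\kappa b)$. Change the intensity to $(1+\varepsilon)n$ by adding an independent Poisson process or by independent deletion, keeping the centring of $\nu$. Given a configuration in the above event, $Y_Q(2)$ changes by $o_P(1)$. The change in the integral for $(K,s)$ has variance $O(\delta)$ and mean
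$$\varepsilon m\int K+O(1)=z\delta\,\kappa^{-1}\sigma\int K+O(1).$$
Hence, with probability at least $q(r)/4$, the new configuration satisfies $\sigma Y_Q(2)\in(\kappa/2,2\kappa)$, together with $Z(Q)>r+\delta$ if $z=2$, or $Z(Q)>r-12\delta$ if $z=-6$.

On such configurations, the new law on $Q$ has $\mathbb P^*$-density
$$(1+\varepsilon)^{2m+bY_Q(2)}e^{-2\varepsilon m}=\exp\{z\sigma Y_Q(2)/\kappa+o(1)\}.$$
Therefore $q(r)\le4e^5q(r+\delta)$ and $q(r)\le4e^{-3+o(1)}q(r-12\delta)$. This proves the first assertion and, by iteration, the second for $x\le\zeta_0L$. For larger $x$ we have $B^xq(r)\ge1$, provided $\zeta_0\log B\ge2$. $\square$

If $\log w=o(L)$, let $r(w)$ be the least positive multiple $r$ of $\delta$ with $q(r)\le wh$. Fact 3 and Lemma 2.2 give
$$r(w)\sim b,\qquad B^{-2}wh\le q(r(w))\le wh.\tag{2.4}$$

Call a pair $(n',h')$ *nearby* if $n\le n'\le n+n/L$ and $h(1-1/L)\le h'\le h$.

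**Lemma 2.3.** *Fix $\eta>0$, and put $x=\eta\log_2n$ and $r=r((\log_2n)^2)$. With probability $1-O((\log n)^{-3})$, for all nearby pairs, every $Q\in\mathcal Q$ that maximizes $Z(Q,\nu_{n'},h')$ satisfies $Z(Q)>r-2x\delta$.*

*Proof.* Split $Q=(t,t+2h]$ into $\lceil L\rceil$ equal intervals $I_i$, $i\ge1$. Put $R_i=\|\nu_n\|_{I_i}$ and $R_0=\max_{n'}\|\nu_{n'}-\nu_n\|_Q$. Compare the window $(s,s+h']$ with $(s',s'+h]$, where $s'=\min(s,t+h)$. Corresponding points in (2.1) are at most $h/L$ apart, so
$$|Z(Q,\nu_{n'},h')-Z(Q)|\le D(Q):=4V\max_{i\ge0}R_i.$$

Poissonize the first $n$ points, at the cost of a factor 2 for events concerning $Q$. By (2.3), all exponential moments of $R_i/\delta$ are bounded. For $i=0$, this uses Doob's inequality in $n'$ and Fact 1 for the added points.

Let $Z_0=Z(Q)$. For $i\ge1$, let $Z_i$ be the value of $Z(Q)$ when $\nu_n$ is replaced by zero on $I_i$. Then $Z_i$ is independent of $R_i$, and $|Z_i-Z(Q)|\le VR_i$. Since $VR_i\le C\delta$ with probability at least $1/2$, we get $\mathbb P^*(Z_i>u)\le2q(u-C\delta)$ for all $u$. Conditioning on $R_i$ and applying Lemma 2.2 yields, for every $\theta$,
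$$\begin{aligned}&\mathbb P^*\big(Z(Q)+4VR_i>r-x\delta,\ 4VR_i>x\delta\big)\\&\qquad\le CB^xq(r)\,\mathbb E^*\big[B^{5VR_i/\delta};\,4VR_i>x\delta\big]\le C_\theta e^{-\theta x}q(r).\end{aligned}$$

Take $\theta=5/\eta$, sum over $i$ and $Q$, and use (2.2) and (2.4). With probability $1-O((\log n)^{-3})$, we have $X_n>r$, and every $Q\in\mathcal Q$ with $Z(Q)+D(Q)>r-x\delta$ has $D(Q)\le x\delta$. On this event $\max_{\mathcal Q}Z(Q,\nu_{n'},h')>r-x\delta$. A maximizing cell thus has $D(Q)\le x\delta$, and the lemma follows. $\square$

### 2.3. The upper bounds

In Sections 2.3 and 2.4, $\eta\in(0,1/100)$ is fixed. Except in 2.4.3, the integer $N$ satisfies
$$y:=\kappa^2NhL\to\infty,\qquad Nh\to0.$$
Thus $y=o(L)$ and $N\ge1/(hL)$. Put $\Lambda=\min(y,\,y/2+\log L)$.

#### 2.3.1. The procedure

We describe one rule that serves all nearby pairs $(n',h')$ and observes only $\nu_{n'}$. The intervals of *level $j$* divide $(0,1]$ into equal parts of length $\ell_j=2^{-j}/N$. Here $0\le j\le J$, where $2h\le\ell_J<4h$. To *examine* an interval is to observe its endpoints. Call $I$ *heavy* if $|\nu_{n'}(I)|>2\eta\kappa b$, and put $a=\eta^2\kappa^2/16$.

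1. Examine all intervals of level 0.
2. Whenever an examined interval of level $j<J$ is heavy, examine the intervals of level $j+1$ contained in it or in its two neighbours.
3. *Select* the cells of $\mathcal Q$ that meet an examined heavy interval of level $J$.
4. Divide each selected cell into $\lceil h^{-a}\rceil$ equal parts and examine them. On that cell, let $\hat\nu$ spread the mass of each part uniformly over it. Return the largest $Z(Q,\hat\nu,h')$ over the selected cells as $\hat X_{n'}$.

The procedure is interrupted if it calls for more than $(1+\eta)N$ points. It returns 0 in that case, or if no cell is selected.

Call a cell *hidden* if, at some level, all intervals $I$ that meet it satisfy $|\nu_n(I)|\le3\eta\kappa b$. This notion does not involve $n'$.

**Lemma 2.4.** (a) *With probability $1-O(h)$, for all nearby pairs, the procedure is not interrupted and selects every cell of $\mathcal Q$ that is not hidden.*

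(b) *For each $\varepsilon>0$, with probability $1-O(n^{-2})$, we have $|Z(Q,\hat\nu,h')-Z(Q,\nu_{n'},h')|\le2V\varepsilon\delta$ for all nearby pairs and all cells treated in step 4.*

(c) *Let $r\sim b$ and $y'=(1-15\eta)y$. For some $\gamma\in(0,1)$, the probability that a hidden cell of $\mathcal Q$ has $Z(Q)>r$ is at most*
$$Ch^{-1}q(r)\big(e^{-y'}+Nh\,e^{-y'/2}\big)+2h^\gamma.$$

*Proof.* (a) There are at most $1/h$ intervals of all levels. In each, the mean number of added points is at most $n/(NL)=\kappa^2m/y$. For $z=\eta\kappa b$, the exponent in Fact 2 is therefore of larger order than $L$. So, with probability $1-O(h)$,
$$|\nu_{n'}(I)-\nu_n(I)|\le\eta\kappa b\quad\text{for all }n'\text{ and all these intervals }I.$$
On this event, a cell that is not hidden meets a heavy interval at each level. It meets at most two intervals of each level, and these are adjacent. By induction they are all examined, so the cell is selected.

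On the same event, the number of heavy intervals of level $j$ is at most the number $H_j$ of those with $|\nu_n(I)|>\eta\kappa b$. Under $\mathbb P^*$, $H_j$ is binomial, and Fact 2 gives
$$\mathbb E^*H_j\le2^{j+1}N\exp(-\eta^22^jy/2).$$
Hence $\sum_j\mathbb E^*H_j=o(N)$. Since $2^Jy>\kappa^2L/4$, we also have $\mathbb E^*H_J\le h^{2a-1}$.

A binomial variable exceeds $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. By Fact 1, with probability $1-O(n^{-2})$, we therefore have $H_j\le6\mathbb E^*H_j+\log^2n$ for all $j$. By (H3), the number of points needed is then at most
$$N+7\sum_jH_j+Ch^{-a}H_J=N+o(N).$$

(b) It suffices to have $\|\nu_{n'}\|_I\le z:=\varepsilon\delta$ for every $n'$ and every part $I$ of every cell of $\mathcal Q$. There are polynomially many cases, each with mean count at most $\mu=4mh^a$. By Facts 1 and 2, we need only show that $z\log(1+z/\mu)/\log n\to\infty$.

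If $m\le h^{-a}$, then $z/\mu\ge h^{-a/3}\ge n^{a/6}$, while $z\to\infty$. If $m>h^{-a}$, then $\min(z,z^2/\mu)\ge h^{-a/3}\gg\log n$, and we use $\log(1+u)\ge\min(1,u)/2$.

(c) Take $\zeta$ from Lemma 2.1. With probability at least $1-2h^\gamma$, all cells of $\mathcal Q$ have $Y_Q\in\mathcal S^\zeta$. Then $Z(Q)>r$ implies $|\nu_n(Q)|>(1-\eta)\kappa b$.

Let $G$ be the union of the $d\le2$ intervals of level $j$ that meet such a cell. If the cell is hidden at that level, then $|\nu_n(G\setminus Q)|\ge(1-7\eta)\kappa b$. Under $\mathbb P^*$, this last event is independent of $Z(Q)$. By Fact 2, its probability is at most $2\exp(-2^jy'/d)$.

The case $j=0$, $d=2$ concerns at most $3N$ cells. For each cell, the other cases add up to at most $Ce^{-y'}$. Summing over the cells and using Fact 1 proves (c). $\square$

#### 2.3.2. The upper bound in Theorem 1.2 (i)

Take $N=\lfloor N_n/(1+\eta)\rfloor$, $(n',h')=(n,h)$ and $r=r(y^2)$. By (2.2), (2.4) and Lemma 2.4,
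$$p_n\le2e^{-cy^2}+Cy^2\big(e^{-y'}+Nh\,e^{-y'/2}\big)+O(h^\gamma)\le e^{-(1-16\eta)\Lambda},$$
because $Nh=y/(\kappa^2L)$ and $y=o(L)$. Let $\eta\downarrow0$. $\square$

#### 2.3.3. Proof of Theorem 1.1 (i)

Choose $\varepsilon\in(0,1)$ with $\liminf N_n/N_n^*>1+2\varepsilon$. Starting from a large integer, put $n_{k+1}=n_k+\lfloor n_k/\log(1/h_{n_k})\rfloor$.

Let $n=n_k$. By (H1), all pairs $(n',h_{n'})$ with $n_k\le n'<n_{k+1}$ are nearby. Apply to them the procedure with $N=\lfloor(1+\varepsilon)N_n^*\rfloor$. For small $\eta$, its size is at most $N_{n'}$. Moreover, $y\sim2(1+\varepsilon)\log_2n$.

By Lemmas 2.2–2.4, the probability that, for some such $n'$, it is interrupted or misses a maximizing cell is at most
$$C(\log n)^{-3}+Ch^\gamma+CB^{2\eta\log_2n}(\log_2n)^2\big(e^{-y'}+Nh\,e^{-y'/2}\big).$$
For small $\eta$ this is $O(L^{-1}(\log n)^{-1-\varepsilon/2})$, by (H3) and $L\le\log n$.

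By (H1), $L$ varies by at most 1 as $n$ ranges over $[e^i,e^{i+1}]$, so this range contains $O(L)$ of the $n_k$. The probabilities are therefore summable in $k$. So are those of Lemma 2.4 (b), for each fixed accuracy. The Borel–Cantelli lemma gives $e_n\to0$ almost surely. $\square$

### 2.4. The lower bounds

#### 2.4.1. What a procedure leaves unobserved

Take any procedure of size $N$. After it ends, observe also the points $i/\lceil\eta N\rceil$, and let $\mathcal F$ be generated by all the observations. The points cut $(0,1]$ into at most $(1+2\eta)N$ *gaps* $I$, each of length at most $1/(\eta N)$. Let $k_I$ be the number of sample points in $I$.

By induction on the number of observations, the configurations in the gaps are independent given $\mathcal F$, and each consists of $k_I$ independent uniform points. Put $\varphi(u)=u\log u-u+1$.

**Lemma 2.5.** $\ \mathbb E\sum_In|I|\,\varphi\big(k_I/(n|I|)\big)\le2N$.

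*Proof.* The sum equals $\sum_Ik_I\log(k_I/(n|I|))$, which is zero before the first observation. Suppose that an observation splits a gap with $k\ge1$ points in proportions $u$ and $1-u$, and finds $j$ points on the left. The sum increases by
$$j\log\frac j{ku}+(k-j)\log\frac{k-j}{k(1-u)}\le\frac{(j-ku)^2}{ku(1-u)}.$$
The right side has conditional mean 1. Splitting an empty gap changes nothing. $\square$

The terms of the sum are nonnegative. Hence the sum is at most $2N/\eta$ on an event $\Omega_0\in\mathcal F$ of probability at least $1-\eta$. Call a gap *regular* if its term is at most $2\eta^{-3}$. On $\Omega_0$, at most $\eta^2N$ gaps are irregular.

For $d\in\{1,2\}$, group consecutive gaps into disjoint blocks of $d$, discarding any leftover gap. A block is *good* if its gaps are regular and its length is at least $d(1-5\eta)/N$. Shorter blocks have total length at most $1-3\eta$. On $\Omega_0$, blocks with an irregular gap have total length at most $2\eta$. Thus
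$$\text{on }\Omega_0\text{ there are at least }\eta^2N/4\text{ good }d\text{-blocks, for }d=1,2.\tag{2.5}$$

Let $r\sim b$, take $\zeta$ from Lemma 2.1, and cover $\mathcal S$ by finitely many balls of radius $\zeta$ centred in $\mathcal S$. By Fact 3 and Lemmas 2.1 and 2.2, one of the centres $f=f_n$ satisfies $|f(2)|\le(1+3\eta)\kappa$ and
$$\mathbb P^*(A_Q)\ge c\,q(r),\qquad A_Q:=\{r<Z(Q)\le r+12\delta,\ \|Y_Q-f\|\le2\eta\kappa\}.\tag{2.6}$$

**Lemma 2.6.** *There is an absolute constant $C_0$ such that the following holds with $y''=(1+C_0\eta)y$.*

(a) *Disjoint cells $Q,Q'$ in a good 1-block satisfy $\mathbb P(A_Q\mid\mathcal F)\ge q(r)e^{-y''}$ and $\mathbb P(A_Q\cap A_{Q'}\mid\mathcal F)\le Cq(r)^2$.*

(b) *Every good 2-block contains an $\mathcal F$-measurable cell $Q$, meeting only gaps of length at least $\eta/N$, with $\mathbb P(A_Q\mid\mathcal F)\ge q(r)e^{-y''/2}$.*

*Proof.* Let $I$ be a regular gap with $|I|\ge\eta/N$. Then $|I|\gg h$ and
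$$\nu(I)=O\big((n|I|)^{1/2}\big),\qquad n|I|=O(b^2/y)=o(b^2).\tag{2.7}$$
Let $E\subseteq I$ have measure at most $4h$ and contain $k_E$ sample points. Given $\mathcal F$, the configuration in $E$ has $\mathbb P^*$-density
$$\frac{\Pi(n|I\setminus E|,\,k_I-k_E)}{\Pi(n|I|,\,k_I)},\qquad\Pi(\mu,k):=\frac{e^{-\mu}\mu^k}{k!}\sim\frac{e^{-\mu\varphi(k/\mu)}}{(2\pi k)^{1/2}}\quad(k\to\infty).\tag{2.8}$$
By regularity, the denominator is of order $(n|I|)^{-1/2}$. The density is thus bounded, which proves the second claim in (a).

If $\nu(E)=wb$ with $w$ bounded, then $\nu(I\setminus E)=-(w+o(1))b$ by (2.7). The density is then
$$\exp\{-w^2hL/|I|+o(y)\}.\tag{2.9}$$
For $E=Q$, we have $|w|\le(1+5\eta)\kappa$ on $A_Q$. With (2.6), this proves the first claim in (a).

For (b), let the two gaps have lengths $ug$ and $(1-u)g$, where $g\ge2(1-5\eta)/N$. If $\min(u,1-u)<\eta$, place $Q$ in the longer gap and use (2.9).

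Otherwise choose $v\in[0,2]$ with $f(v)=uf(2)$, and place $Q=(t,t+2h]$ so that $t+vh$ is the common endpoint of the gaps. On $A_Q$, the two parts of $Q$ have masses $w_1b$ and $w_2b$. Here $w_1$ and $w_2$ are within $4\eta\kappa$ of $uf(2)$ and $(1-u)f(2)$, respectively. As $u,1-u\ge\eta$,
$$\frac{w_1^2}u+\frac{w_2^2}{1-u}\le(1+O(\eta))\kappa^2,$$
with an absolute implied constant. Multiplying the two densities (2.9) and using (2.6) proves (b). $\square$

#### 2.4.2. The lower bound in Theorem 1.2 (i)

Let $r_0=r(1/16)$ and $r=r_0+2x\delta$. Then $\mathbb P(X_n>r_0)\le1/8$ and $ch\le q(r)\le h$.

A good 1-block contains $\lfloor1/(4Nh)\rfloor$ disjoint cells. By Lemma 2.6 (a) and Bonferroni's inequality, one of their events $A_Q$ occurs with conditional probability at least $cN^{-1}e^{-y''}-CN^{-2}$. The second term is negligible, since $y=o(L)$. Different $d$-blocks are conditionally independent. Using (2.5) for both values of $d$, and Lemma 2.6 (b), we obtain on $\Omega_0$
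$$\mathbb P(X_n>r\mid\mathcal F)\ge c\max\{e^{-y''},\,Nh\,e^{-y''/2}\}\ge c\,e^{-(1+C_0\eta)\Lambda}.$$

If $\mathbb P(\hat X_n>r_0+x\delta)\ge1/4$, then $\mathbb P(e_n>x)\ge1/8$. Otherwise the event $\Omega_0\cap\{\hat X_n\le r_0+x\delta\}$, which belongs to $\mathcal F$, has probability at least $1/2$. On this event, $X_n>r$ forces $e_n>x$. In both cases $\mathbb P(e_n>x)\ge c\,e^{-(1+C_0\eta)\Lambda}$, uniformly over procedures. Let $\eta\downarrow0$. $\square$

#### 2.4.3. Proof of Theorem 1.2 (ii)

Keep $r_0$, $r$ and the events (2.6), none of which depends on $N$. Among the intervals $(8ih,8(i+1)h]$, choose $\lfloor1/(16h)\rfloor$ that contain no observation point. For this proof, let $\mathcal F$ be generated by their counts $k_I$ and the configuration outside them. Then $\hat X_n$ is $\mathcal F$-measurable. Place one cell $Q$ in each chosen $I$, and put
$$W_I=\mathbb P^*(A_Q\mid k_I)\,\mathbf 1\{|\nu(I)|\le2b\}.$$

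Under $\mathbb P^*$ these variables are independent. Their means are at least $ch$, because $\nu(I\setminus Q)=o_P(b)$ is independent of $A_Q$. When $|\nu(I)|\le2b$, the density (2.8) is at most $h^{-1/2+o(1)}$, so $W_I\le h^{1/2+o(1)}$.

By Chebyshev's inequality and Fact 1, $\sum_IW_I\ge c$ with $\mathbb P$-probability tending to 1. The conditional law in $I$ given $k_I$ is the same under $\mathbb P$ and $\mathbb P^*$. So $\mathbb P(X_n>r\mid\mathcal F)\ge1-e^{-c}$ on that event. We conclude as in the last paragraph of 2.4.2. $\square$

#### 2.4.4. Proof of Theorem 1.1 (ii)

The errors at geometrically spaced sample sizes do not suffice here. We need much closer sample sizes, whose data nearly coincide. We must also exclude that the procedures arrange to make their errors together. To this end, we show that the chance of an unseen extreme window survives the disclosure of almost the whole sample.

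By enlarging $N_n$, assume that $N=\lfloor(1-\varepsilon)N_n^*\rfloor$ with $0<\varepsilon<1$. Then $y\sim2(1-\varepsilon)\log_2n$. Put
$$x=\eta\log_2n,\qquad r_0=r(\eta),\qquad r=r_0+2x\delta,\qquad\beta_n=L^{-1}(\log n)^{-1+\varepsilon/2},$$
$$\rho=\rho_n=\min\big\{(\log_2n)^2/L,\ (\log_2n/L)^{1/2}\big\}.$$
Then $\mathbb P(X_n>r_0)\le2\eta$, $q(r)\ge chB^{-2x}$, $\rho\to0$ and $\rho L/\log_2n\to\infty$.

Let $\tau$ be binomial with parameters $n$ and $1-\rho$, independent of the sample. Call $U_1,\dots,U_\tau$ *old* and $U_{\tau+1},\dots,U_n$ *new*. Given the unordered sample, the points are new independently with probability $\rho$. Let $\mathcal H=\mathcal F\vee\sigma(\tau,U_1,\dots,U_\tau)$. Once the old points are fixed, the procedure is a sequential procedure on the new ones. So, given $\mathcal H$, the new points are independent and uniform within the gaps, with known counts.

**Lemma 2.7.** *If $\eta$ is small enough in terms of $\varepsilon$ and $\mathcal K$, then $\mathbb P(X_n>r\mid\mathcal H)\ge\beta_n$ with probability at least $1-\eta-o(1)$.*

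*Proof.* Work on $\Omega_0$, and take in each good 2-block the cell $Q$ of Lemma 2.6 (b). Write $\nu=\nu^\circ+\nu'$, where $\nu^\circ$ and $\nu'$ count the old and the new points, centred by $(1-\rho)n$ and $\rho n$ times Lebesgue measure. Let $G_Q\in\mathcal H$ be the event that
$$Z(Q,\nu^\circ,h)\le r-\rho b/2\quad\text{and}\quad|\nu'(I)|\le\rho^{1/2}b\ \text{ for each gap }I\text{ meeting }Q.$$
Put $W_Q=\mathbb P(A_Q\cap G_Q\mid\mathcal H)$. We bound its mean from below and its size from above.

Condition first on an unordered sample in $A_Q$. Kolmogorov's inequality and (2.7) give, uniformly,
$$\|\nu'-\rho\nu\|_Q=O_P((\rho m)^{1/2})=o_P(\rho b),\qquad\nu'(I)=o_P(\rho^{1/2}b).$$
Now $\nu^\circ=(1-\rho)\nu-(\nu'-\rho\nu)$ and $\delta=o(\rho b)$. Hence
$$Z(Q,\nu^\circ,h)\le(1-\rho)(r+12\delta)+o_P(\rho b)=r-\rho b+o_P(\rho b).$$
So $G_Q$ has conditional probability tending to 1, and $\mathbb E(W_Q\mid\mathcal F)\ge\frac12\mathbb P(A_Q\mid\mathcal F)$. By (2.5), for small $\eta$ the sum $W=\sum_QW_Q$ satisfies
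$$\mathbb E(W\mid\mathcal F)\ge cNh\,B^{-2x}e^{-y''/2}\ge4\beta_n.$$

Next, on $A_Q\cap G_Q$ we have $V\|\nu'\|_Q\ge\rho b/2$. Thus $\|\nu'\|_{Q\cap I}\ge\rho b/(4V)$ for some gap $I$ meeting $Q$. Given $\mathcal H$, and on $G_Q$, the mean of $\nu'$ on any subinterval of $Q\cap I$ is in absolute value at most
$$2h\rho^{1/2}b/|I|=O(\rho^{1/2}b\,y/L)=o(\rho b).$$
In particular, the mean number of new points in $Q\cap I$ is at most $3\rho m$. Facts 1 and 2, applied to the new points of $I$, give $W_Q\le Ce^{-c\rho L}=o(\beta_n)$.

Given $\mathcal F$, each $W_Q$ is a function of the old points in its own block, so the $W_Q$ are independent. It follows that $\operatorname{Var}(W\mid\mathcal F)\le o(\beta_n)\,\mathbb E(W\mid\mathcal F)$. By Chebyshev's inequality, $W\ge2\beta_n$ with conditional probability tending to 1. Finally, the events $A_Q\cap G_Q$ are independent given $\mathcal H$. Hence $\mathbb P(X_n>r\mid\mathcal H)\ge1-e^{-W}$, which proves the lemma. $\square$

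Suppose now, for a contradiction, that $\mathbb P(e_n/\log_2n\to0)=2c_0>0$. Take $\eta<c_0/8$ small enough for Lemma 2.7. Starting from a large integer, define $n_{k+1}=\lceil(1+3\rho_{n_k})n_k\rceil$.

By (H1), $\rho_{n_{k+1}}\sim\rho_{n_k}$. At $n=n_k$ we therefore have $n_{k-1}\le(1-2\rho)n$, and so $\mathbb P(\tau<n_{k-1})\to0$. Moreover, $[e^i,e^{i+1}]$ contains at least $cL/(\log i)^2$ of the $n_k$, with $L$ evaluated in that range. Thus $\sum_k\beta_{n_k}=\infty$.

For a suitable $k_0$, all the events
$$E_k=\{e_{n_j}\le\eta\log_2n_j\ \text{ for }k_0\le j<k\}$$
have probability at least $c_0$. Let $n=n_k$ with $k$ large. If $\mathbb P(E_k\cap\{\hat X_n>r_0+x\delta\})\ge c_0/2$, then $\mathbb P(E_k\setminus E_{k+1})\ge c_0/2-2\eta\ge c_0/4$. Otherwise the event
$$E_k\cap\{\tau\ge n_{k-1}\}\cap\{\hat X_n\le r_0+x\delta\}\cap\{\mathbb P(X_n>r\mid\mathcal H)\ge\beta_n\}$$
has probability at least $c_0/4$. It belongs to $\mathcal H$, and on it $X_n>r$ forces $e_n>x$.

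In both cases $\mathbb P(E_k\setminus E_{k+1})\ge c_0\beta_{n_k}/4$. These events are disjoint, which contradicts $\sum_k\beta_{n_k}=\infty$. $\square$

## 3. APPLICATIONS

We apply Theorem 1.1 to two statistics used in testing uniformity. The first is the scan statistic
$$S_n=\max_{0\le t\le1-h_n}\#\{i\le n:t<U_i\le t+h_n\},$$
which can be recovered without any error.

**Theorem 3.1.** *Assume (H1)–(H3), and let $N_n^*=2\log_2n/(h_n\log(1/h_n))$.*

(i) *If $\liminf N_n/N_n^*>1$, there are procedures of size $N_n$ which, with probability 1, return exactly $S_n$ for all large $n$.*

(ii) *If $\limsup N_n/N_n^*<1$, any procedures of size $N_n$ return a wrong value infinitely often, with probability 1.*

*Proof.* For $\mathcal K=\{\mathbf 1_{(0,1]}\}$ we have $S_n=nh_n+X_n$ and $\kappa=1$. So (ii) follows from Theorem 1.1 (ii).

For (i), we replace step 4 of the procedure by an exact search that costs $O(\log^5n)$ points per cell, outside an event of probability $O(n^{-2})$. By (H3) this cost is $o(h^{-a})$, so the argument of 2.3.3 then applies. From now on, $n$ and $h$ denote the current sample size and bandwidth.

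The left endpoints of the windows in a cell form the union of two closed intervals $\Delta$, with lengths in $[h/2,h]$. On each we must maximize $R(s)=n(F_n(s+h)-F_n(s))$, and one value of $R$ costs two observations. Use the grids of mesh $u=2^{-j}|\Delta|$, $j\ge0$, down to the first with $nu\le\log n$.

By Facts 1 and 2, for a large constant $A$, the following holds for all $\Delta$ and all meshes with probability $1-O(n^{-2})$. The function $R$ oscillates by at most $w=A(nu\log n)^{1/2}$ on each grid interval. Also, each interval of the last grid, and its translate by $h$, contains at most $A\log n$ sample points.

Start by evaluating $R$ at the endpoints of $\Delta$. At mesh $u$, retain the evaluated points whose values are within $w$ of the best one. Then evaluate the points of the next grid within distance $u$ of a retained point. By induction, the last grid point not exceeding a given maximizer is always retained. Hence every retained point has $R\ge\max_\Delta R-2w$.

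We now count such points. Put $T=\lceil\log n\rceil$. Under $\mathbb P^*$, since $|\Delta|\le h$, the values of $R-R(\min\Delta)$ along the grid form a random walk with symmetrized Poisson steps of variance $2nu\ge\log n$. By the central limit theorem, it rises by more than $2w$ in $T$ steps with probability at least $c>0$. Fix an integer $v$. By the strong Markov property, the probability that the walk never exceeds $v$, yet visits $[v-2w,v]$ more than $T^3$ times, is at most $(1-c)^{T^2}$. Sum over $0\le v\le n$, the meshes and the intervals $\Delta$, and use Fact 1. With probability $1-O(n^{-2})$, at most $T^3$ points are retained in each $\Delta$ at each mesh.

At the last mesh, the grid intervals adjacent to retained points and their translates by $h$ contain $O(\log^4n)$ sample points. Locate each of these to within $n^{-5}$ by bisection, using $O(\log^5n)$ observations in all. With probability $1-O(n^{-3})$, we have $|U_i-U_j-h|>2n^{-5}$ for all $i,j$. In each of these grid intervals we then know how the upward jumps $U_i-h$ of $R$ interlace with its downward jumps $U_j$. This determines $\max_\Delta R$. $\square$

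For the second statistic, let $K$ be right-continuous, of bounded variation and zero outside $[-1/2,1/2)$, with $\int K=1$. Consider the kernel estimator and its maximal deviation,
$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-U_i}{h_n}\Big),\qquad D_n=\sup_{h_n/2\le t\le1-h_n/2}|f_n(t)-1|.$$

**Theorem 3.2.** *Assume (H1)–(H3), and let*
$$N_n^*=\frac{2\log_2n}{h_n\log(1/h_n)}\int K^2(u)\,du.$$

(i) *If $\liminf N_n/N_n^*>1$, there are procedures of size $N_n$ whose outputs $\hat D_n$ satisfy, with probability 1,*
$$(nh_n\log(1/h_n))^{1/2}\,|\hat D_n-D_n|\to0.$$

(ii) *If $\limsup N_n/N_n^*<1$, this sequence is almost surely unbounded for all procedures of size $N_n$.*

*Proof.* Put $\tilde K(u)=K(1/2-u)/\|K\|_2$ and $\mathcal K=\{\tilde K,-\tilde K\}$. Conditions (K1)–(K3) hold with $\kappa=1/\|K\|_2$, and $D_n=\|K\|_2M_n/(n^{1/2}h_n)$. Apply Theorem 1.1. $\square$

*Remark 3.1.* Observing $\alpha_n$ at finitely many points amounts to grouping the sample into bins. In the prebinning setting mentioned in [3, Remark 3.2], Theorem 3.2 gives the number of sequentially chosen bins needed to preserve the maximal deviation for a uniform sample.

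## REFERENCES

[1] Calvin J.M., Hefter M. and Herzwurm A. (2017). Adaptive approximation of the minimum of Brownian motion. *Journal of Complexity*, **39**, 17–37.

[2] Deheuvels P. and Mason D.M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability*, **20**, 1248–1287.

[3] Dindar Z. (2001). Some results on increments of the partially observed empirical process. *Transactions of the American Mathematical Society*, **353**.

[4] Grill J.-B., Valko M. and Munos R. (2018). Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems*, **31**. arXiv:1901.04884.

[5] Haupt J., Castro R.M. and Nowak R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, **57**, 6222–6235.

[6] Komlós J., Major P. and Tusnády G. (1975, 1976). An approximation of partial sums of independent r.v.'s and the sample d.f. I, II. *Z. Wahrsch. Verw. Gebiete*, **32**, 111–131, and **34**, 33–58.

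[7] Lifshits M.A. and Weber M. (1997). Strassen laws of iterated logarithm for partially observed processes. *Journal of Theoretical Probability*, **10**, 101–115.

[8] Schilder M. (1966). Some asymptotic formulae for Wiener integrals. *Transactions of the American Mathematical Society*, **125**, 63–85.

[9] Sharpnack J. and Arias-Castro E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electronic Journal of Statistics*, **10**. arXiv:1409.7127.

[10] Shorack G.R. and Wellner J.A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

[11] Stute W. (1982). The oscillation behavior of empirical processes. *Annals of Probability*, **10**, 86–107.

[12] Zhang X. and Shasha D. (2006). Better burst detection. *Proceedings of the 22nd International Conference on Data Engineering*.

[13] Zhu Y. and Shasha D. (2003). Efficient elastic burst detection in data streams. *Proceedings of the 9th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*.
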